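# The Exact Price of Selfish Driving: Tight Inefficiency Bounds for Urban Driving Games with Constant Footprints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zanardi et al. modeled open-loop driving as a congestion game with polynomial proximity costs and added personal costs. They bounded its Price of Anarchy (PoA) in terms of the degree $d$ and the relative weight $\alpha^\star$ of the personal costs, and asked whether the bound is tight. We determine the exact worst-case PoA, for every $d\ge1$ and $\alpha^\star\ge0$, when the number of cells a vehicle occupies does not depend on its trajectory. This holds when occupancies are translates of one another, as in their model. The exact value has a closed form and is always strictly below the earlier bound. For fixed $\alpha^\star$, it is smaller by a factor $(1+o(1))\,d/\ln d$ as $d\to\infty$. It is approached by collision-free games on a straight road with sufficiently many lanes.

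## I. Introduction

Vehicles that share a road can settle on many different equilibria, and a decentralized planner has little control over which one is reached. It is therefore useful to have efficiency guarantees that cover all of them. Zanardi, Sessa, Käslin, Bolognani, Censi and Frazzoli [1] gave such a guarantee by treating pieces of space-time as congestible resources. They left open whether driving games can be as inefficient as their bound allows.

Their analysis applies to arbitrary congestion games with personal costs. In the worst of these games, players can occupy many more resources at equilibrium than at the optimum. A vehicle cannot do so: it moves its footprint but does not change its size. Crowding in one place must then be matched by vacated cells elsewhere. We show that this conservation law lowers the guarantee, and that the resulting value is the best possible.

### A. Related Work

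Without personal costs, the worst-case PoA of congestion games is $5/2$ for affine costs [2]. Aland et al. [3] determined it for every polynomial degree. The closest result to ours is [1, Thm. 10], which extends the upper bound of [3] to personal costs. We reuse its way of accounting for these costs. We also use the smoothness argument of Roughgarden [4], with a multiplier for an extra constraint as in the primal-dual method of Bilò [5]. Building lower bounds from two cyclically arranged types of resources is standard as well [2]–[4].

Conservation of load has been exploited before. For players who each select one of several identical linear servers, Suri, Tóth and Zhou [6] proved the bound $1+2/\sqrt3$. The exact value in that setting is about $2.012$ [7]; see [8, Sec. 1.3] for extensions to polynomial costs. These results concern single-resource strategies and do not cover trajectories. Bilò and Vinci [9] studied affine games in which the strategies of a player have similar costs in the absence of congestion, a condition closely related to ours. Benita et al. [10] treated its non-atomic version for general latencies.

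For $d=1$ and $\alpha^\star=0$, our value is the constant of [6] and our assumption is of the type studied in [9]. We claim no novelty for that constant.

### B. Contribution

We consider open-loop driving games with constant footprints, whose load functions are polynomials with non-negative coefficients.

- We prove a closed-form PoA bound that is strictly smaller than [1, Thm. 10] for all $d\ge1$ and $\alpha^\star\ge0$. For fixed $\alpha^\star$, the gain is asymptotically a factor $d/\ln d$.
- We give matching lower bounds for all $d$ and $\alpha^\star$, using Euclidean neighborhoods, bounded speeds and no collisions. Since $\alpha^\star$ depends on every equilibrium and optimum, this requires controlling all of them.
- We show that the footprint assumption cannot be dropped: without it, the bound of [1] is tight.

## II. Preliminaries

### A. Urban Driving Games

A driving game has a finite set $\mathcal A$ of players. Player $i$ commits to a trajectory $\gamma_i$ from a finite set $\Gamma_i$, over the time steps $0,\dots,T-1$. In the profile $\gamma\in\Gamma=\prod_i\Gamma_i$ it pays
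$$J_i(\gamma)=J_i^{\rm cg}(\gamma)+J_i^{\rm per}(\gamma_i).$$
The personal cost $J_i^{\rm per}\ge0$ is an arbitrary function of the player's own trajectory. The proximity cost $J_i^{\rm cg}$ is defined in Sec. III and is assumed to be positive.

### B. Game Equilibria and Efficiency

**Definition 1.** A profile $\gamma$ is a *Nash equilibrium* (NE) if $J_i(\gamma)\le J_i(\gamma_i',\gamma_{-i})$ for all $i$ and $\gamma_i'\in\Gamma_i$. The *social cost* is $C(\gamma)=\sum_iJ_i(\gamma)$. We write $\Gamma_{\rm NE}$ for the set of equilibria and $\Gamma^\star$ for the set of minimizers of $C$. The *Price of Anarchy* is
$$\mathrm{PoA}=\frac{\max_{\gamma\in\Gamma_{\rm NE}}C(\gamma)}{\min_{\gamma\in\Gamma}C(\gamma)}.$$

## III. Driving Games as Congestion Games

We recall the formulation of [1, Sec. III]. A resource consists of a grid cell, a time step $t$ and a proximity level $h\in\{0,\dots,H-1\}$. At time $t$ and level $h$, trajectory $\gamma_i$ uses a set $[\gamma_i(t)]_h$ of resources. For $h=0$ this is the physical occupancy of the vehicle, and for $h\ge1$ it is a ball of radius $\rho_h$ around it.

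The load $l_r(\gamma)$ is the number of players using resource $r$. Each level has a load function $J_h$, a polynomial with non-negative coefficients, and
$$J_i^{\rm cg}(\gamma)=\sum_{t=0}^{T-1}\sum_{h=0}^{H-1}\ \sum_{r\in[\gamma_i(t)]_h}J_h(l_r(\gamma)).$$
The game has *degree at most $d$* if every $J_h$ does.

**Property 2** (Constant footprint). For each player $i$ and level $h$, the number $\sum_t|[\gamma_i(t)]_h|$ is the same for all $\gamma_i\in\Gamma_i$.

Different vehicles may have different sizes. In [1], the occupancies of a vehicle at different positions are translates of each other (see the proof of [1, Prop. 7]). This implies Property 2, although the efficiency analysis there does not use it. We state it as a hypothesis because rounding to the grid or clipping at the edge of a map can violate it. Remarks 7 and 10 address such violations.

## IV. Inefficiency Bounds

We begin with the parameter and the bound of [1].

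**Definition 3** ([1, Def. 9]). The constant $\alpha^\star$ is the largest number such that $J_i^{\rm per}(\gamma_i)\ge\alpha^\star J_i^{\rm cg}(\gamma)$ for all $i$ and all $\gamma\in\Gamma_{\rm NE}\cup\Gamma^\star$.

Throughout, $d\ge1$ is an integer, $\alpha\ge0$ and $\beta:=1+\alpha$.

**Fact 4** ([1, Thm. 10] and its proof). Let $\Psi>1$ solve $\beta x^{d+1}=(x+1)^d+\alpha$, let $q=\lfloor\Psi\rfloor$, and put
$$\bar\mu=\frac{(q+2)^d-(q+1)^d}{(q+1)^{d+1}-q^{d+1}},\qquad \bar\lambda=(q+1)^d-\bar\mu q^{d+1}.$$
Then $0<\bar\mu<\beta$, and for all integers $x,y\ge0$,
$$y(x+1)^d\le\bar\lambda y^{d+1}+\bar\mu x^{d+1},\tag{1}$$
with equality at $(q,1)$ and $(q+1,1)$. Every game of degree at most $d$ with $\alpha^\star=\alpha$ satisfies
$$\mathrm{PoA}\le B(d,\alpha):=\frac{\bar\lambda+\alpha}{\beta-\bar\mu}.$$

### A. The Exact Inefficiency of Driving Games

Define
$$a_x:=\frac{(x+1)^d-1}{x}=\sum_{j=0}^{d-1}(x+1)^j .$$
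On $(1,\infty)$, the ratio $a_x/(x^d-1)$ decreases from $\infty$ to $0$. Let $\psi$ be the point where it equals $\beta$, and let $k:=\lfloor\psi\rfloor$. Then
$$a_k\ge\beta(k^d-1),\qquad a_{k+1}<\beta((k+1)^d-1).\tag{2}$$
We distinguish three cases and set
$$R(d,\alpha):=\begin{cases}
1+\dfrac{2}{2\alpha+\sqrt3}&\text{(A) } d=1,\\[3mm]
\dfrac{4\alpha+16}{4\alpha+3}&\text{(B) } d=2,\ \alpha\le\frac13,\\[3mm]
\dfrac{(\beta+a_k)(k+1)^d-(\beta+a_{k+1})k^d}{\beta\left((k+1)^d-k^d\right)-a_{k+1}+a_k}&\text{(C) otherwise.}
\end{cases}$$

**Theorem 5.** Let $d\ge1$ and $\alpha\ge0$. Consider the driving games of Sec. III that have degree at most $d$ and satisfy Property 2.

1. Every such game with $\alpha^\star\ge\alpha$ has $\mathrm{PoA}\le R(d,\alpha)$.
2. For every $\varepsilon>0$, some such game has $\alpha^\star=\alpha$ and $\mathrm{PoA}\ge R(d,\alpha)-\varepsilon$. In this game $H=2$, and each vehicle has two trajectories with a common start and goal. Each vehicle stays in its own lane of a straight road and advances by one to three cells per step.
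3. We have $R(d,\alpha)<B(d,\alpha)$. For fixed $\alpha$ and $d\to\infty$,
$$\frac{B(d,\alpha)}{R(d,\alpha)}=(1+o(1))\frac d{\ln d}.$$

**Table I.** The bound $B$ of [1] and the exact value $R$ under Property 2 (rounded).

| $d$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $B(d,0)$ | 2.5 | 9.583 | 41.54 | 267.6 | 1513.6 |
| $R(d,0)$ | 2.155 | 5.333 | 18.36 | 89.41 | 469.7 |
| $B(d,1)$ | 1.6 | 3.333 | 10.55 | 47.38 | 204.5 |
| $R(d,1)$ | 1.536 | 2.8 | 7.125 | 23.65 | 93.63 |

### B. Proof Outline for Thm. 5

We derive part 1 here from an inequality for a single resource. Its equality cases guide the construction for part 2 in Sec. V. The Appendix contains the proofs of the technical lemmas and of part 3.

Let $(\mu,\kappa)=(1-\frac{\sqrt3}2,\frac{\sqrt3}2)$ in case (A) and $(\mu,\kappa)=(\frac14,3)$ in case (B). In case (C), let
$$\mu=\frac{a_{k+1}-a_k}{(k+1)^d-k^d},\qquad\kappa=a_k-\mu k^d.\tag{3}$$
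Put $\lambda=1+\kappa$. In all cases $\kappa>0$ and $0<\mu<\beta$; for (C) this follows from (2) and Lemma 11(b). Moreover,
$$R(d,\alpha)=\frac{\beta+\kappa}{\beta-\mu}>1.\tag{4}$$

**Lemma 6.** For all integers $x,y\ge0$ and $0\le p\le d$,
$$y(x+1)^p\le\lambda y^{p+1}+\mu x^{p+1}+\kappa(x-y).\tag{5}$$
For $p=d$, equality holds at $(x,y)=(1,1)$ in case (A), at $(2,1)$ and $(6,2)$ in case (B), and at $(k,1)$ and $(k+1,1)$ in case (C).

The term $\kappa(x-y)$ has no counterpart in (1). By Property 2 it sums to zero on each level.

*Proof of Thm. 5, part 1.* Take any profiles $\gamma,\gamma'$, with loads $x_r$ and $y_r$ respectively. Write $C^{\rm cg}=\sum_iJ_i^{\rm cg}$. A unilateral deviation raises each load by at most one, so
$$\sum_iJ_i^{\rm cg}(\gamma_i',\gamma_{-i})\le\sum_h\ \sum_{r\text{ of level }h}y_rJ_h(x_r+1).$$
Apply (5) to each monomial of $J_h$. The right side is then at most
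$$\lambda C^{\rm cg}(\gamma')+\mu C^{\rm cg}(\gamma)+\kappa\sum_hJ_h(1)\sum_{r\text{ of level }h}(x_r-y_r).\tag{6}$$
The last term vanishes by Property 2. Adding the personal costs of $\gamma'$ gives
$$\sum_iJ_i(\gamma_i',\gamma_{-i})\le C(\gamma')+\kappa C^{\rm cg}(\gamma')+\mu C^{\rm cg}(\gamma).\tag{7}$$

Now let $\gamma\in\Gamma_{\rm NE}$ and $\gamma'\in\Gamma^\star$. The left side of (7) is at least $C(\gamma)$. By Def. 3, $C^{\rm cg}\le C/\beta$ at both profiles. Hence $(\beta-\mu)C(\gamma)\le(\beta+\kappa)C(\gamma')$, and (4) concludes the proof. ∎

**Remark 7.** The proof gives two extensions.

- Suppose the footprint counts in Property 2 vary by a factor of at most $\theta\ge1$ between trajectories of the same player. The last term of (6) is then at most $\kappa(\theta-1)C^{\rm cg}(\gamma')$. Thus $\mathrm{PoA}\le(\beta+\theta\kappa)/(\beta-\mu)\le\theta R(d,\alpha)$.
- Under Property 2, (7) holds for all pairs of profiles, so we may take expectations over $\gamma$. The bound $R(d,\alpha)$ therefore covers every mixed or coarse correlated equilibrium with $\mathbb E\,C^{\rm cg}\le\mathbb E\,C/\beta$, provided $C^{\rm cg}\le C/\beta$ at some optimum.

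## V. Worst-Case Scenarios

We first build an idealized game in which vehicles repeatedly regroup into platoons. We then place it on a road.

### A. A Platoon Game

There are $n$ players, each choosing once between two strategies, $\mathsf e$ and $\mathsf o$. We write $\mathbf e$ and $\mathbf o$ for the two unanimous profiles.

A *round* is specified by an ordering of the players and a *type* $\tau=(x,y)$. Here $x\ge y\ge1$, $x$ divides $n$, and $n\ge2x$. The ordering splits the players into $n/x$ consecutive groups of size $x$, arranged cyclically. Each group has a *platoon site* and each player has a *private site*.

- A player choosing $\mathsf e$ goes to the site of its own group.
- A player choosing $\mathsf o$ goes to the site of the next group if it is among the first $y$ members of its group. Otherwise it goes to its private site.

A player pays $l^d$, where $l$ is the number of players at its site.

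Average the payments over all $n!$ orderings. The result depends only on the player's own choice and on the number $j$ of other players choosing $\mathsf o$. Denote it by $E_\tau(j)$ for $\mathsf e$ and by $O_\tau(j)$ for $\mathsf o$. Three values matter most:
$$\begin{aligned}
X_\tau&:=E_\tau(0)=x^d,\\
D_\tau&:=O_\tau(0)=\frac{y(x+1)^d+x-y}{x},\\
Y_\tau&:=O_\tau(n-1)=\frac{y^{d+1}+x-y}{x}.
\end{aligned}\tag{8}$$
The slack in (5) for $p=d$ is exactly $x(\lambda Y_\tau+\mu X_\tau-D_\tau)$.

Put $S_\tau:=D_\tau+\alpha Y_\tau-\beta X_\tau$. We select two types with $S_{\tau_1}\ge0>S_{\tau_2}$.

- **Case (A).** Take $\tau_1=(1,1)$ and $\tau_2=(\lfloor(2+\sqrt3)y\rfloor,y)$ with $y$ large. Then $S_{\tau_1}=1$. Also $S_{\tau_2}<0$, because $D_{\tau_2}=y+1<X_{\tau_2}$ and $Y_{\tau_2}\le X_{\tau_2}$.
- **Case (B).** Take $\tau_1=(2,1)$ and $\tau_2=(6,2)$. Then $S_{\tau_1}=1-3\alpha$ and $S_{\tau_2}=-19-34\alpha$.
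- **Case (C).** Take $\tau_1=(k,1)$ and $\tau_2=(k+1,1)$. Since $S_{(x,1)}=a_x-\beta(x^d-1)$, the signs follow from (2).

Fix an $n$ that suits both types. Choose weights $w_1>0$ and $w_2\ge0$ with $w_1+w_2=1$ and $w_1S_{\tau_1}+w_2S_{\tau_2}=0$. The symbols $E,O,X,D,Y$ without subscript denote the corresponding weighted averages. With $\Delta(j):=O(j)-E(j)$, the choice of weights means that
$$\Delta(0)=D-X=\alpha(X-Y).\tag{9}$$

**Lemma 8.** In cases (B) and (C), $X/Y=R(d,\alpha)$. In case (A), $X/Y\to R(1,\alpha)$ as $y\to\infty$.

*Proof.* By (9),
$$(\beta+\kappa)Y-(\beta-\mu)X=\lambda Y+\mu X-D.$$
In cases (B) and (C), the right side is zero by Lemma 6.

In case (A), type $\tau_1$ contributes zero. At $\tau_2$, the slack in (5) is $\mu(x-(2+\sqrt3)y)^2+O(y)=O(y)$. Hence $\lambda Y_{\tau_2}+\mu X_{\tau_2}-D_{\tau_2}=O(1)$, while $Y_{\tau_2}\to\infty$. The right side is therefore $o(Y)$. In all cases the claim follows from (4). ∎

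In case (A) we take $y$ large enough that $X>Y$. Then $\Delta(0)\ge0$ in all cases. The next lemma rules out further equilibria and optima, which could lower $\alpha^\star$.

**Lemma 9.** (a) We have $\Delta(j)<\Delta(0)$ for $1\le j\le n-1$. (b) The total payment in every round is minimized at $\mathbf o$.

### B. Realization on a Straight Road

*Proof of Thm. 5, part 2.* Fix the platoon game and let $\rho$ be a large integer. Implied constants may depend on the platoon game but not on $\rho$.

*Resources.* Cells are points of $\mathbb Z^2$. A vehicle occupies one cell at level $0$. At level $1$ it occupies the $b_\rho=\Theta(\rho^2)$ cells within Euclidean distance $\rho$. Both levels have load function $l\mapsto l^d$. Property 2 holds.

*Trajectories.* At time $t$, vehicle $i$ is at the cell $(2t+\xi_i(t),\,i)$. The integer offset $\xi_i$ changes by at most one per step. Thus the speeds are as claimed, and no profile has a collision.

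Label the sites of each round by distinct numbers $s\in\{0,\dots,2n-1\}$, and give site $s$ the offset $s(2\rho+1)$. For each ordering and each $m\in\{1,2\}$, reserve a window of $\lfloor w_m\rho^2\rfloor$ steps for the corresponding round of type $\tau_m$. During this window, each vehicle holds the offset of the site prescribed by its choice of $\mathsf e$ or $\mathsf o$.

Before, between and after the windows, insert $2n(2\rho+1)$ steps in which the vehicles move to their next offsets. All offsets start and end at $0$. This defines two trajectories per vehicle with a common start and goal.

*Proximity costs.* Within a window, balls at different sites are disjoint. Balls at the same site differ in $O(\rho)$ cells. A vehicle at a site holding $l$ vehicles therefore pays $b_\rho l^d+O(\rho)$ per step. The transitions and the rounding of the window lengths contribute $O(\rho^3)$ in total.

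Put $Z=n!\,\rho^2b_\rho=\Theta(\rho^4)$. In each of the $2^n$ profiles, $J_i^{\rm cg}/Z$ converges as $\rho\to\infty$ to the corresponding value $E(j)$ or $O(j)$.

*Personal costs.* Fix $\eta>0$ smaller than $\min_{j\ge1}(\Delta(0)-\Delta(j))$. If $\alpha>0$, also require $\eta<\alpha(X-Y)$. Set
$$J_i^{\rm per}(\mathsf e)=\alpha J_i^{\rm cg}(\mathbf e),\qquad J_i^{\rm per}(\mathsf o)=\alpha J_i^{\rm cg}(\mathbf o)+\eta Z.$$

*Equilibria.* By (9), the cost of $\mathsf o$ minus the cost of $\mathsf e$, divided by $Z$, converges to $\Delta(j)-\Delta(0)+\eta$. This limit is positive for $j=0$ and negative for $j\ge1$. For large $\rho$, a player thus strictly prefers $\mathsf e$ if all others choose $\mathsf e$, and strictly prefers $\mathsf o$ otherwise. Hence $\Gamma_{\rm NE}=\{\mathbf e,\mathbf o\}$.

*The value of $\alpha^\star$.* If $\alpha=0$, personal costs vanish at $\mathbf e$, so $\alpha^\star=0$. If $\alpha>0$, the limiting normalized personal costs satisfy $\alpha Y+\eta<\alpha X$. Together with Lemma 9(b), this makes $\mathbf o$ the unique optimum in the limit, and hence for large $\rho$. The inequality $J_i^{\rm per}\ge\alpha J_i^{\rm cg}$ holds at $\mathbf o$ and is an equality at $\mathbf e$. Thus $\alpha^\star=\alpha$.

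Finally,
$$\mathrm{PoA}\ge\frac{C(\mathbf e)}{C(\mathbf o)}\longrightarrow\frac{\beta X}{\beta Y+\eta}.$$
By Lemma 8, it suffices to take first $y$ large in case (A), then $\eta$ small, and then $\rho$ large. ∎

**Remark 10** (Without Property 2, $B$ is tight). During each window, delete the level-1 resources within distance $\rho$ of a private site. Private sites then become free in the limit, and the terms $x-y$ disappear from (8).

For any $d\ge1$, use the types $(q,1)$ and $(q+1,1)$. Now $xS_{(x,1)}=(x+1)^d+\alpha-\beta x^{d+1}$ has the required signs, and equality in (1) gives $X/Y=B(d,\alpha)$.

The proof of Lemma 9(a) for case (C) still applies, because $\delta_x$ decreases by the constant $x-1$, which preserves (11). Part (b) also persists, since leaving a private site now saves nothing. The construction above then gives games with $\alpha^\star=\alpha$ and PoA arbitrarily close to $B(d,\alpha)$.

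## VI. Conclusions and Outlook

The bound of [1] is tight if footprints may vary arbitrarily, and it is never tight if they are constant. In the latter case the exact worst-case PoA is $R(d,\alpha^\star)$. Requiring Euclidean neighborhoods, bounded speeds and collision-free motion does not lower it further.

Our worst cases use many lanes, long horizons, large neighborhoods and freely chosen personal costs. Restricting these may give smaller bounds that involve additional parameters. Feedback policies, in which vehicles react to one another, are not covered by our results.

## References

[1] A. Zanardi, P. G. Sessa, N. Käslin, S. Bolognani, A. Censi, and E. Frazzoli, "How bad is selfish driving? Bounding the inefficiency of equilibria in urban driving games," arXiv:2210.13064, 2022.

[2] G. Christodoulou and E. Koutsoupias, "The price of anarchy of finite congestion games," in *Proc. STOC*, 2005.

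[3] S. Aland, D. Dumrauf, M. Gairing, B. Monien, and F. Schoppmann, "Exact price of anarchy for polynomial congestion games," *SIAM J. Comput.*, vol. 40, no. 5, pp. 1211–1233, 2011.

[4] T. Roughgarden, "Intrinsic robustness of the price of anarchy," *J. ACM*, vol. 62, no. 5, 2015.

[5] V. Bilò, "A unifying tool for bounding the quality of non-cooperative solutions in weighted congestion games," arXiv:1110.5439, 2011.

[6] S. Suri, C. D. Tóth, and Y. Zhou, "Selfish load balancing and atomic congestion games," *Algorithmica*, vol. 47, 2007.

[7] I. Caragiannis, M. Flammini, C. Kaklamanis, P. Kanellopoulos, and L. Moscardelli, "Tight bounds for selfish and greedy load balancing," *Algorithmica*, vol. 61, pp. 606–637, 2011.

[8] V. Bilò and C. Vinci, "The impact of selfish behavior in load balancing games," arXiv:2202.12173, 2022.

[9] V. Bilò and C. Vinci, "The price of anarchy of affine congestion games with similar strategies," *Theoret. Comput. Sci.*, vol. 806, 2020.

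[10] F. Benita, V. Bilò, B. Monnot, G. Piliouras, and C. Vinci, "Data-driven models of selfish routing: Why price of anarchy does depend on network topology," arXiv:2009.12871, 2020.

## Appendix

### A. Auxiliary lemmas

In this subsection, $k\ge1$ and $d\ge2$ are arbitrary integers. The constants $\mu=\mu_{k,d}$ and $\kappa$ are given by (3), and $\lambda=1+\kappa$.

**Lemma 11.**

(a) For all integers $x\ge1$, $a_x\le\kappa+\mu x^d$, with equality at $k$ and $k+1$.

(b) We have $\displaystyle\mu\ge\frac{(d-1)(k+2)^{d-2}}{d(k+1)^{d-1}}$ and $\displaystyle\kappa\ge\frac{a_k-1}{k+1}+\frac{a_k}d$.

(c) We have $\displaystyle\mu_{k,d+1}\ge\frac{k+2}{k+1}\,\mu_{k,d}$.

*Proof.* Since $a_x=\sum_{j=1}^d\binom djx^{j-1}$, it is a concave function of $b=x^d$. The line $\kappa+\mu b$ is its secant through $x=k$ and $x=k+1$. This proves (a).

The secant's slope is at least that of the tangent at $x=k+1$. The tangent slope is $a_x'/(dx^{d-1})$, and $a_x'\ge(d-1)(x+1)^{d-2}$. This gives the bound on $\mu$. The secant's intercept is at least that of the tangent at $x=k$, which is
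$$a_k-\frac{ka_k'}d=a_k-(k+1)^{d-1}+\frac{a_k}d=\frac{a_k-1}{k+1}+\frac{a_k}d.$$
This proves (b).

Raising the degree by one replaces $a_x$ by $1+(x+1)a_x$. Therefore
$$\mu_{k,d+1}=\frac{(k+2)(a_{k+1}-a_k)+a_k}{(k+1)\left((k+1)^d-k^d\right)+k^d},$$
which lies between $\frac{k+2}{k+1}\mu$ and $a_k/k^d$. By (b) and $a_k\ge d$, we have $\kappa\ge a_k/(k+1)\ge\mu k^d/(k+1)$. Hence $a_k/k^d=\mu+\kappa/k^d\ge\frac{k+2}{k+1}\mu$, proving (c). ∎

**Lemma 12.** If $d\ge3$ and $a_k\ge k^d-1$, then $(s+\frac12)^d\le\mu s^{d+1}+\lambda$ for all real $s\ge0$.

*Proof.* For $c>0$, put
$$m_d(c)=\frac d{d+1}\,\frac{(c+\frac12)^{d-1}}{c^d},\qquad M_d(c)=\Big(c+\frac12\Big)^{d-1}\Big(\frac12+\frac c{d+1}\Big).$$
The ratio $(s+\frac12)^{d-1}/s^d$ is decreasing. So the derivative of $(s+\frac12)^d-m_d(c)s^{d+1}$ changes sign only at $s=c$, where the function attains its maximum $M_d(c)$. It suffices to find $c$ with
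$$m_d(c)\le\mu\quad\text{and}\quad M_d(c)\le\lambda.\tag{10}$$

The hypothesis gives $(1+1/k)^d\ge k-(k-1)/k^d\ge k-\frac18$. Consequently:

- For $k=3,4,5$ we have $d\ge4,7,9$ respectively, since $(4/3)^3<2.4$, $(5/4)^6<3.82$ and $(6/5)^8<4.3$.
- For $k\ge6$ we have $d\ge2k$. This follows from $(7/6)^{11}<5.5$, from $(8/7)^{13}<5.7$, and from $(1+1/k)^{2k}<e^2<7.4$ for $k\ge8$.

The first four rows of Table II verify (10) for $(k,d)=(1,3),(2,3),(2,4),(3,4)$. For all remaining pairs, choose
$$c=\tfrac32\ \ (k=1),\qquad c=k\ \ (k=2,3),\qquad c=k-\tfrac12\ \ (k\ge4).$$

**Table II.** Values used in Lemma 12.

| $k$ | $d$ | $c$ | $m_d(c)\le$ | $\mu$ | $M_d(c)\le$ | $\lambda$ |
|---|---|---|---|---|---|---|
| 1 | 3 | 2 | 0.586 | 6/7 | 6.25 | 50/7 |
| 2 | 3 | 2.55 | 0.4208 | 8/19 | 10.59 | 202/19 |
| 2 | 4 | 2.5 | 0.553 | 9/13 | 27 | 389/13 |
| 3 | 4 | 3.1 | 0.4042 | 71/175 | 52.3 | 9299/175 |
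| 1 | 4 | 1.5 | 1.27 | 5/3 | | |
| 2 | 5 | 2 | 1.02 | 220/211 | | |
| 3 | 5 | 3 | 0.52 | 40/71 | | |
| 4 | 7 | 3.5 | 0.56 | 36456/61741 | | |
| 5 | 9 | 4.5 | 0.47 | 4710062/8124571 | | |

*First inequality of (10).* For $k\le5$, the last five rows verify it at the smallest remaining degree. The ratio
$$\frac{m_{d+1}(c)}{m_d(c)}=\Big(1+\frac1{d(d+2)}\Big)\Big(1+\frac1{2c}\Big)$$
decreases in $d$. In those five rows it equals $\frac{25}{18},\frac97,\frac65,\frac{512}{441},\frac{1000}{891}$, each less than the corresponding $\frac{k+2}{k+1}$. Lemma 11(c) and induction cover all larger degrees.

For $k\ge6$, we use Lemma 11(b), Bernoulli's inequality and $d\ge2k\ge12$:
$$\frac{\mu}{m_d(c)}\ge\frac{d^2-1}{d^2}\,\frac{k(k+1)}{(k+2)^2}\Big(1+\frac{k-2}{2k(k+1)}\Big)^d\ge\frac{143}{144}\,\frac{k(2k-1)}{(k+2)^2}\ge\frac{143}{144}\cdot\frac{66}{64}>1.$$

*Second inequality of (10).* For $k=1$, Lemma 11(b) gives $\lambda\ge2^{d-1}\ge M_d(\frac32)$. For $k\ge2$ it gives
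$$\lambda\ge L+1-\frac1k-\frac1{kd}\ge L,\qquad L:=\frac{(k+1)^d}{k}\Big(\frac1{k+1}+\frac1d\Big).$$

If $k\in\{2,3\}$, then $d\ge5$ and
$$\frac L{M_d(k)}=\Big(\frac{k+1}{k+\frac12}\Big)^{d-1}\frac2k\cdot\frac{(d+1)(d+k+1)}{d(d+2k+1)}\ge\Big(\frac87\Big)^4\cdot\frac23\cdot\frac89>1.$$
Here the last fraction is at least $\frac{(d+1)(d+4)}{d(d+7)}$, which exceeds $\frac89$ because $d^2-11d+36>0$.

If $k\ge4$, then $(k+1)^d/k\ge a_k\ge k^d-1\ge k^{d-1}(k-\frac12)$. Hence
$$L\ge k^{d-1}\Big(\frac{k-\frac12}{k+1}+\frac{k-\frac12}d\Big)\ge M_d\big(k-\tfrac12\big).\qquad∎$$

### B. Proof of Lemma 6

The case $y=0$ is immediate. If $x<y$, then $y(x+1)^p\le y^{p+1}$ and $\kappa(y^{p+1}+x-y)\ge0$, which gives (5).

Assume $x\ge y\ge1$, and put $G_p=y(x+1)^p-\lambda y^{p+1}-\mu x^{p+1}$. Then
$$G_{p+1}-xG_p=y(x+1)^p+\lambda y^{p+1}(x-y)\ge0.$$
So $G_{p+1}\le\kappa(x-y)$ implies $G_p\le\kappa(x-y)$. It remains to show that the slack $F:=\kappa(x-y)-G_d$ is non-negative. The equality cases can be read off the formulas below.

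*Case (A).* Here
$$F=\mu(x-y)(x+y-1)-(y-1)(x-2y),$$
which is non-negative if $x\le2y$. For $x>2y$, combine $\frac{y-1}{x+y-1}\le\frac y{x+y}$ with the identity
$$\mu(x^2-y^2)-y(x-2y)=\mu\big(x-(2+\sqrt3)y\big)^2\ge0.$$

*Case (B).* For $y=1$, $4F=x(x-2)^2$. For $y=2$, $4F=(x-6)(x^2-2x-16)$. Both factors are negative for $2\le x\le5$ and non-negative for $x\ge6$. For $y\ge3$, every term in
$$4F=\Big(x-\frac{17y}6\Big)^2\Big(x+\frac{5y}3\Big)+x\Big(\frac{17}{12}y^2-8y+12\Big)+y\Big(\frac{283}{108}y^2-16\Big)$$
is non-negative.

*Case (C).* For $y=1$, $F=x(\kappa+\mu x^d-a_x)$, and Lemma 11(a) applies. Now let $y\ge2$.

If $d=2$, then $\alpha>\frac13$, so $k=1$ and $(\mu,\kappa)=(\frac13,\frac83)$. Every term in
$$3F=\Big(x-\frac{9y}4\Big)^2\Big(x+\frac{3y}2\Big)+x\Big(\frac{27}{16}y^2-6y+8\Big)+y\Big(\frac{109}{32}y^2-11\Big)$$
is non-negative.

If $d\ge3$, then (2) lets us apply Lemma 12 with $s=x/y$:
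$$y(x+1)^d\le y^{d+1}\big(s+\tfrac12\big)^d\le\mu x^{d+1}+\lambda y^{d+1}.$$
Thus $G_d\le0$ and $F\ge0$. ∎

### C. Proof of Lemma 9

We start with part (a). Fix a player and the $j\ge1$ other players who choose $\mathsf o$. Probabilities refer to a uniformly random ordering. Write $\Delta_\tau=O_\tau-E_\tau$.

*Case (A).* For $d=1$, payments are affine in $j$ by linearity of expectation. Also $E_\tau(n-1)=y+1=D_\tau$. By (9), $D\ge X>Y$, so $\Delta(n-1)=Y-D<0\le\Delta(0)$. Hence $\Delta$ is strictly decreasing.

*Case (B).* Let $u=\frac j{n-1}$ and $v=\frac{j(j-1)}{(n-1)(n-2)}\le u$. These are the probabilities that the players in one, respectively two, given other positions choose $\mathsf o$.

Suppose $A$ and $A'$ count the $\mathsf o$-players in disjoint sets of $g$ and $g'$ other positions. Then
$$\mathbb E(g+1-A+A')^2=(g+1)^2+\big[2(g+1)(g'-g)+g+g'\big]u+\big[(g-g')^2-g-g'\big]v.$$
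This is the payment of an $\mathsf e$-player when $(g,g')=(x-1,y)$. It is the payment of an $\mathsf o$-player at a platoon site when $(g,g')=(x,y-1)$. We obtain
$$\begin{aligned}
E_{(2,1)}&=4+2u-2v,& O_{(2,1)}&=5-5u+v,\\
E_{(6,2)}&=36-29u+2v,& O_{(6,2)}&=17-21u+6v.
\end{aligned}$$
Since $\Delta(0)=1-20w_2\ge0$, we have $w_2\le\frac1{20}$. Therefore
$$\Delta(j)-\Delta(0)=w_1(-7u+3v)+w_2(8u+4v)\le(-4w_1+12w_2)u<0.$$

*Case (C).* Consider a type $(x,1)$. Let $N$ be the number of $\mathsf e$-players among $x$ other players, drawn without replacement. Then
$$xO_{(x,1)}(j)=\mathbb E(N+1)^d+x-1.$$

An $\mathsf e$-player interacts with its $x-1$ group mates and with the first member of the preceding group. Given that $N$ of these $x$ players choose $\mathsf e$, the latter is one of them with probability $N/x$. The load is $N$ in that event and $N+2$ otherwise. Hence $x\Delta_{(x,1)}(j)=\mathbb E\,\delta_x(N)$, where
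$$\delta_x(i)=(i+1)^d+x-1-i^{d+1}-(x-i)(i+2)^d.$$
In particular, $x\Delta_{(x,1)}(0)=\delta_x(x)$. We claim that
$$\delta_x(i)<0\ \ (0\le i<x),\qquad x\,\delta_x(x-1)\le\delta_x(x).\tag{11}$$
The first claim follows from
$$\delta_x(i)=\big[(i+1)^d-(i+2)^d\big]+\big[i-i^{d+1}\big]+(x-i-1)\big[1-(i+2)^d\big].$$
The second follows from convexity and
$$\delta_x(x)-x\delta_x(x-1)=\big[(x+1)^{d+1}-2x^{d+1}+(x-1)^{d+1}\big]+(x-1)\big[(x-1)^{d+1}-(x-1)\big].$$

Let $\pi_i$ be the probability that the players in $i$ given other positions all choose $\mathsf e$. Then $\Pr(N=x)=\pi_x$ and $\Pr(N=x-1)=x(\pi_{x-1}-\pi_x)$. Since $j\ge1$, we have $\pi_k<1$.

For $x=k$, (11) gives $\Delta_{\tau_1}(j)<\pi_k\Delta_{\tau_1}(0)$. For $x=k+1$, it gives
$$\mathbb E\,\delta_x(N)\le\pi_{k+1}\delta_x(x)+(\pi_k-\pi_{k+1})\,x\,\delta_x(x-1)\le\pi_k\delta_x(x),$$
that is, $\Delta_{\tau_2}(j)\le\pi_k\Delta_{\tau_2}(0)$. As $w_1>0$ and $\Delta(0)\ge0$, we conclude that $\Delta(j)<\pi_k\Delta(0)\le\Delta(0)$.

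*Part (b).* The first $y$ members of each group are at platoon sites in every profile. Suppose $m$ of the remaining players choose $\mathsf e$. The $n/x$ platoon sites then hold $yn/x+m$ players. Since
$$l^{d+1}\ge y^{d+1}+(d+1)y^d(l-y),$$
the total payment at these sites exceeds its value at $\mathbf o$ by at least $(d+1)y^dm$. The payment at private sites drops by only $m$. ∎

### D. Proof of Thm. 5, part 3

For $d=1$ we have $q=1$ and $B=1+1/(\alpha+\frac23)$. This exceeds $R=1+1/(\alpha+\frac{\sqrt3}2)$.

Let $d\ge2$. By Cauchy's mean value theorem, $\bar\mu=\frac{d(\xi+1)^{d-1}}{(d+1)\xi^d}$ for some $\xi>1$, so $\bar\mu<2^{d-1}$. Then (1) at $(1,1)$ gives $\bar\lambda>2^{d-1}$. By (1) and (8), every type satisfies
$$D_\tau\le\bar\lambda Y_\tau+\bar\mu X_\tau-(\bar\lambda-1)(1-y/x).$$

Let $V$ be the weighted average of $1-y/x$ over $\tau_1$ and $\tau_2$. It is positive, because $V=0$ would force $X=Y$. Averaging the last inequality and using (9) and Lemma 8 gives
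$$(\beta-\bar\mu)R\le\bar\lambda+\alpha-(\bar\lambda-1)V/Y.\tag{12}$$
Hence $R<B$.

For the asymptotics, let $d\ge3$. Then $Y=1$ and $V\ge1-1/k$, so (12) yields
$$\frac RB\le\frac{\beta+(\bar\lambda-1)/k}{\bar\lambda+\alpha}\le\frac1k+\frac\beta{2^{d-1}}.\tag{13}$$

For the reverse estimate, consider the points $(b,z)=(x^{d+1},(x+1)^d-1)$ for $x=q$ and $x=q+1$. Both lie on the line $z=\bar\lambda-1+\bar\mu b$. The first is on or above the line $z=\beta(b-1)$, and the second is below it. The intersection $(B,\beta(B-1))$ of the two lines is therefore a convex combination of these points.

By (5) with $y=1$, both points satisfy $z\le(q+1)\kappa+\mu b$. So does the intersection, which gives
$$B\le\frac{\beta+(q+1)\kappa}{\beta-\mu}\le(q+1)R.\tag{14}$$

Finally, both $x=\psi$ and $x=\Psi$ satisfy $\beta(x-1)\le(1+1/x)^d\le\beta x$. For fixed $\alpha$ and $d\to\infty$, this forces $x\to\infty$ and $d\sim x\ln x$. Hence $k\sim q\sim d/\ln d$, and (13) and (14) give $B/R\sim d/\ln d$. ∎
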